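\documentclass{article}
\usepackage{amsthm, amsmath, amssymb, fullpage, booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\title{How Low Can the Ceiling Go?\\ Oracle Time-Varying Treatment Strategies Under Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential trial can bound, but cannot generally identify, the fraction of patients who would succeed under at least one treatment strategy. \citet{shahn} found the sharp upper bound when dependence between treatment branches is unrestricted, and noted that it can climb to one as the horizon grows. The standard stronger assumption is Pearl's structural equation model with independent errors. We determine, up to constant factors, how far this assumption can lower the sharp bound over $T$ stages. If a continuous covariate is recorded at each visit, the bound falls by a factor of at most $\sqrt{T+1}$. With arbitrary covariates, it falls by a factor of at most $T+1$. Both orders are attained. It follows that recording pure noise can raise the sharp bound by a factor of order $\sqrt T$. For bounded continuous outcomes, a single model with independent errors comes within factors of the same orders at every outcome threshold simultaneously.
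\end{abstract}

\section{Introduction}

When the best dynamic treatment regime \citep{murphy} leaves many patients ill, either the right treatments are not reaching the right patients or there are no right treatments. The fraction of patients who would succeed under at least one sequence of treatments distinguishes these explanations. It is a ceiling on what any new biomarker could deliver. \citet{shahn} derived sharp bounds on this fraction under the finest fully randomized causally interpreted structured tree graph (FFRCISTG) model \citep{robins,swig}. The upper bound applies a union bound at every decision, so it can become vacuous over long horizons. Its sharpness rests on the freedom to make entire counterfactual futures succeed on disjoint sets of patients. That freedom is not available in the other standard causal model, the nonparametric structural equation model with independent errors (NPSEM-IE) \citep{pearl}, which also underlies counterfactual patient simulators \citep{oberst}. An analyst facing an uninformative ceiling will therefore want to know how much the stronger model could help.

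Earlier work on independent errors has compared pairs of regimes. \citet{dawid} treat chains of binary mediators, \citet{haugh} optimize numerically over compatible mechanisms, and \citet{qi} give closed forms for small two-stage models. In optimal transport, couplings that respect the flow of time are called multicausal \citep{akp}. For two processes, imposing this requirement inflates total variation distance by at most a factor linear in $T$ \citep{ahp}. The oracle problem instead involves exponentially many branches at once. When these are fully independent it is a form of percolation on a tree \citep{lyons}, and at a single decision the loss from full independence is the correlation gap of \citet{agrawal}. But independent errors require only independence across time, and allow any dependence between branches within a stage. Here we show that the largest possible reduction of the ceiling is of order $\sqrt T$ with continuous covariates and of order $T$ without them.

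As an example, take a two-stage trial such as the bipolar depression study that motivated \citet{shahn}, and suppose some continuous measurement is recorded at the interim visit. Whatever the data show, assuming independent errors cannot bring the ceiling below $57\%$ of its FFRCISTG value. With many stages the assumption can matter much more. There are trials in which the FFRCISTG model allows every patient to be treatable, while independent errors imply that almost none are.

\section{Setting}

Treatments $A_t$ are chosen from finite sets $\cA_t$ at times $t=0,\ldots,T-1$. The covariates $X_0,\ldots,X_T$ are random vectors, the history is $H_t=(X_0,A_0,\ldots,A_{t-1},X_t)$, and the outcome is $Y=y(H_T)$. It is binary until Section \ref{sec:cont}, with $1$ denoting success. We assume sequential consistency, positivity, and exchangeability as in \citet{shahn}. The data then identify the law of $X_0$ and the conditional laws $P_t(\cdot\mid h,a)$ of $X_{t+1}$ after treatment $a$ at history $h$. We call these, together with $y$, the \emph{trial law}.

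Write $H_T(\bar a)$ and $Y(\bar a)$ for the counterfactual history and outcome under the treatment sequence $\bar a$. Each dynamic rule gives each patient some sequence, so the oracle outcome and value are
\[
M=\max_{\bar a}Y(\bar a),\qquad V^{\mathrm{perfect}}=\E(M).
\]

\paragraph{Independent errors}
An \emph{IE model} for a trial law consists of measurable functions $f_t$ and mutually independent variables $X_0,\epsilon_1,\ldots,\epsilon_T$, where $X_0$ has its given law and $f_t(h,a,\epsilon_{t+1})\sim P_t(\cdot\mid h,a)$ for all $h,a$. Counterfactual histories are generated by
\[
X_{t+1}=f_t(H_t,a_t,\epsilon_{t+1}),
\]
using the same errors for every $\bar a$. This is the NPSEM-IE for the complete graph on the measured variables. The errors may have any dimension. We omit the treatment equations, which play no role. Let $U^-$ and $U^+$ be the infimum and supremum of $V^{\mathrm{perfect}}$ over all IE models for the trial law. These are the sharp bounds under independent errors.

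\paragraph{Continuous covariates}
A trial law has \emph{continuous covariates} if $P_t(\cdot\mid h,a)$ has no atoms for all $h$, $a$, and $t\le T-2$. It suffices that one component of each of $X_1,\ldots,X_{T-1}$ have a conditional density. That component need not predict anything.

\section{Bounds for binary outcomes}

We first recall the FFRCISTG bounds. Put $v_T^+=y$ and define, backward in time,
\begin{equation}
q_t^+(h,a)=\int v_{t+1}^+(h,a,x)\,P_t(dx\mid h,a),\qquad
v_t^+(h)=\min\Big\{1,\sum_{a\in\cA_t}q_t^+(h,a)\Big\}.
\label{eq:rec}
\end{equation}
Let $V^+=\E\{v_0^+(X_0)\}$, and let $V^-$ be the value of the optimal regime based on observed history. Theorem 1 of \citet{shahn} states that $[V^-,V^+]$ is the sharp interval for $V^{\mathrm{perfect}}$ under the FFRCISTG model. Every IE model is an FFRCISTG, so
\[
V^-\le U^-\le U^+\le V^+.
\]

\begin{theorem}[How far the ceiling can fall]\label{thm:main}
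\leavevmode
\begin{enumerate}
\item[(a)] Every trial law satisfies $U^+\ge V^+/(T+1)$.
\item[(b)] Every trial law with continuous covariates satisfies $U^+\ge V^+/\sqrt{T+1}$.
\item[(c)] For every $T$ there is a trial law with binary treatments and continuous covariates for which $V^+=1$ and $U^+\le 4/\lfloor\sqrt T\rfloor$.
\item[(d)] For every $T$ there is a trial law with binary treatments and binary covariates for which $V^+=1$ and $U^+\le C/T$. Here $C$ is an absolute constant.
\end{enumerate}
Thus the smallest possible ratio $U^+/V^+$ is of exact order $T^{-1/2}$ with continuous covariates and of exact order $T^{-1}$ in general.
\end{theorem}

We outline the arguments here and give them in full in the Appendix. Part (a) is elementary. It makes all branches independent and iterates a correlation gap inequality.

For (b), we distribute the mass $V^+$ over the treatment tree so that no branch ever carries more than one unit. The total mass $S_t$ on a patient's counterfactual histories is a martingale, and the patient is treatable if $S_T>0$. With independent branches, $S_t$ can behave like a critical branching process, which survives with probability of order $1/T$. We couple the branches so that their fluctuations nearly cancel. Then $S_t$ has bounded steps and survives at least as well as a random walk. This coupling needs each branch to know the state of the others, whereas a structural equation sees only its own history. A continuous covariate can store that information without any change in its law.

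For (c), we stagger the times at which different branches are at risk, which leaves too few simultaneous events to cancel. Part (d) is harder, because many branches must then share each error. We schedule the risks by an error-correcting tree code. When the covariates can store nothing, this forces fluctuations of the size seen in a branching process under \emph{every} choice of structural equations.

Parts (b) and (d) have a curious consequence. Take the trial in (d) and record an independent uniform random number at each visit. This changes neither $V^+$ nor the optimal regime, yet it raises $U^+$ from $O(1/T)$ to at least $1/\sqrt{T+1}$. The reason is that a variable with no effect on any distribution may still enter individuals' structural equations. Similarly, Step 1 of Appendix B shows that multicausal couplings reach $1/\sqrt{T+1}$ in the original trial. Transport relaxations are known not to be sharp in small examples \citep{haugh,qi}. Here the discrepancy grows without bound.

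There is no analogous limit on how far the \emph{lower} bound can rise. Let $T$ be a multiple of four and suppose success requires completing $T/4$ courses of treatment. Each course takes one period and causes permanent failure with probability $1/2$, while waiting is harmless. Then $V^-=2^{-T/4}$. In any IE model, the oracle can treat exactly when the current error is favorable, until enough courses are complete. These opportunities are independent with probability $1/2$, so $U^-\ge1-e^{-T/8}$ by Hoeffding's inequality.

\subsection*{A numerical illustration}

The trial behind part (c) has $G$ cycles of $n$ days. On each day the patient is either treated or left to wait. Exactly one dose must be given per cycle, and a missed or repeated dose causes failure. A dose works with probability $1/n$ and otherwise causes failure. Success means completing all cycles.

Every regime that follows the dosing requirement has value $V^-=n^{-G}$. Also $V^+=1$, since each patient might have exactly one good day per cycle. Independent errors rule this out, because today's error cannot compensate for yesterday's. Appendix C shows that $U^+$ is exactly the probability that one founder has a descendant after $G$ generations in a Wright--Fisher population of size $n$. For $n=2$ this is $1/2+2^{-G-1}$, which gives the following values.

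\begin{center}
\begin{tabular}{ccccc}
\toprule
Cycles $G$ & $V^-$ & Independent branches & $U^+$ & $V^+$\\
\midrule
1 & .500 & .750 & .750 & 1\\
2 & .250 & .609 & .625 & 1\\
5 & .031 & .399 & .516 & 1\\
10 & .001 & .259 & .500 & 1\\
\bottomrule
\end{tabular}
\end{center}

After ten cycles, the FFRCISTG bounds allow everyone to be treatable. Independent errors imply that about half of the patients, at least, fail under every strategy. The middle column, obtained by iterating $u\mapsto1-(1-u/2)^2$, shows that fully independent branches would understate the sharp ceiling considerably. Part (c) takes $n=G=\lfloor\sqrt T\rfloor$.

\section{Bounds for bounded continuous outcomes}\label{sec:cont}

Now let $Y\in[0,1]$, and let $V_x^+$ be the result of applying \eqref{eq:rec} to $\mathbb I\{Y>x\}$. Building on \citet{lai}, \citet{shahn} showed that one FFRCISTG attains $\Prb(M>x)=V_x^+$ for all $x$. Theorem \ref{thm:main} applies at each threshold separately. However, a coupling that cancels fluctuations at one threshold need not do so at another, so it is not immediate that one IE model can serve them all.

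\begin{theorem}[One model for all thresholds]\label{thm:cdf}
\leavevmode
\begin{enumerate}
\item[(a)] Every trial law has an IE model in which $\Prb(M>x)\ge V_x^+/(T+1)$ for all $x\in[0,1]$.
\item[(b)] If the covariates are continuous, then for every $\eta>0$ there is an IE model in which
\[
\Prb(M>x)\ge\frac{V_x^+}{9\sqrt T}-\eta\qquad\text{for all }x\in[0,1].
\]
\end{enumerate}
\end{theorem}

The proof of (b) divides the mass on each branch among outcome levels. The total on a branch remains at most one, so the rounding method of \citet{beck} can balance all levels at once, however many there are.

Integrating over $x$ gives the corresponding result for means. The sharp upper bound on $\E(M)$ under independent errors is at least $(T+1)^{-1}\int_0^1V_x^+\,dx$ in general, and at least $(9\sqrt T)^{-1}\int_0^1V_x^+\,dx$ with continuous covariates. Binary outcomes are a special case, so by Theorem \ref{thm:main}(c,d) neither order can be improved.

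\section{Discussion}

The two FFRCISTG endpoints respond differently to independent errors. The lower endpoint can rise by an exponential factor. The upper endpoint, which is the one needed to argue against a search for biomarkers, can fall only by a polynomial factor. In particular, when repeated union bounds make $V^+/V^-$ exponentially large, $U^+/V^-$ grows at the same exponential rate.

Where independent errors do lower the ceiling, the reduction deserves scrutiny. In our examples it depends on the timing of risks and on whether irrelevant measurements are included in the model. It also disappears if the equations may share an arbitrary unmeasured baseline variable, since that variable could be the patient's whole response type.

The examples were designed to be extreme, and the constant we obtain in Theorem \ref{thm:main}(d) is enormous. We have not found the best constants or an efficient way to compute $U^+$ for a given trial. We have also imposed no exclusion restrictions. Assuming that past treatments act on each individual only through a measured state gives a smaller model, to which our lower limits on $U^+$ need not apply.

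\section*{Appendix}

\subsection*{Appendix A: Proof of Theorems \ref{thm:main}(a) and \ref{thm:cdf}(a)}

Let $\epsilon_{t+1}$ consist of independent uniform variables, one for each treatment sequence through time $t$. Let $f_t(h,a,\cdot)$ draw from $P_t(\cdot\mid h,a)$ using only the uniform for the sequence recorded in $(h,a)$. The futures following different treatments at $h$ are then independent. Hence the probability $v_t(h)$ that some continuation succeeds satisfies
\[
v_t(h)=1-\prod_a\{1-q_t(h,a)\},\qquad q_t(h,a)=\int v_{t+1}(h,a,x)\,P_t(dx\mid h,a),
\]
with $v_T=v_T^+$. Suppose $v_{t+1}\ge v_{t+1}^+/r$. Then $s=\sum_aq_t(h,a)\ge v_t^+(h)/r$, and
\[
v_t(h)\ge1-e^{-s}\ge\frac{s}{1+s}\ge\frac{v_t^+(h)}{r+1}.
\]
Induction gives $v_0\ge v_0^+/(T+1)$. The model does not depend on the outcome, so the same model works at every threshold. \qed

\subsection*{Appendix B: Proof of Theorems \ref{thm:main}(b) and \ref{thm:cdf}(b)}

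Throughout this appendix, $\ell=1$ if $J=1$ and $\ell=2$ if $J\ge2$. The first lemma is an unbiased version of the rounding argument of \citet{beck}.

\begin{lemma}\label{lem:round}
Let $\xi_1,\ldots,\xi_N$ have given finitely supported laws. Let $z_{ij}\ge0$ be functions with $\sum_{j=1}^Jz_{ij}(x)\le1$ for all $i,x$. There is a coupling under which every sum $Z_j=\sum_iz_{ij}(\xi_i)$, with mean $\mu_j$, satisfies
\[
\E(Z_j^3)\le\mu_j^3+\ell^2\mu_j.
\]
\end{lemma}

\begin{proof}
First suppose $Z\in[b,b+1]$ with $b\ge0$ and mean $\mu=b+\theta$. By convexity,
\[
\E(Z^3)\le(1-\theta)b^3+\theta(b+1)^3=\mu^3+3b\theta(1-\theta)+\theta(1-\theta^2)\le\mu^3+\mu.
\]
By scaling, $\E(Z^3)\le\mu^3+\ell^2\mu$ when $Z\in[b,b+\ell]$.

We now move the marginal laws $(\pi_i)$ by a martingale until all are point masses. Call $i$ undecided if $\pi_i$ has at least two support points. Let there be $n\ge1$ undecided indices, with $F\ge2n$ support points in all. Call $j$ active if
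\[
R_j=\sum_{i\text{ undecided}}\ \max_{x\in\operatorname{supp}\pi_i}z_{ij}(x)>\ell.
\]
The perturbations that stay within the supports and preserve each total mass form a space of dimension $F-n\ge F/2$. There are fewer than $F-n$ active indices. For $\ell=2$ this follows from $\sum_jR_j\le F$. For $J=1$ it holds because an active index forces $n\ge2$.

Some nonzero perturbation therefore preserves $\sum_i\int z_{ij}\,d\pi_i$ for every active $j$. Move along it, forward or backward, until a probability reaches zero, choosing the direction at random so that the mean displacement is zero. Supports shrink at each step, so the process ends in point masses. By the martingale property, these define a coupling of the original laws.

Fix $j$ and condition on the state when $j$ is first inactive. The conditional mean of $Z_j$ is still $\mu_j$. Moreover $Z_j\in[b,b+\ell]$, where $b$ is the contribution of the indices already decided. The first paragraph completes the proof.
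\end{proof}

\begin{proposition}\label{prop}
Let $E_1\supseteq\cdots\supseteq E_J$ be measurable sets of complete histories. Let $V_j$ be the value of $V^+$ for the outcome $\mathbb I_{E_j}$, and put $V_{J+1}=0$. If the covariates are continuous, then for every $\eta>0$ some IE model satisfies
\begin{equation}
\Prb\{H_T(\bar a)\in E_j\text{ for some }\bar a\}\ge\frac{V_j-V_{j+1}}{\sqrt{1+\ell^2T}}-\eta,\qquad j=1,\ldots,J.
\label{eq:prop}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: branches that can see one another.} A \emph{panel} at time $t$ lists one history for each treatment sequence of length $t$. A \emph{panel process} is a Markov chain of panels starting from $X_0$. At each step it extends every listed history $h$ by every treatment $a$ and a new covariate, whose law given the whole current panel is $P_t(\cdot\mid h,a)$. This is a multicausal coupling of the branches. We show that when covariates take finitely many values, some panel process satisfies \eqref{eq:prop} with $\eta=0$.

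Write $v_t^j$ for $v_t^+$ with outcome $\mathbb I_{E_j}$. These functions are nonincreasing in $j$. We construct functions $0=D_t^{J+1}\le D_t^J\le\cdots\le D_t^1$ with $D_t^j\le v_t^j$ and
\begin{equation}
D_t^j(h)=\sum_{a,x}P_t(x\mid h,a)\,D_{t+1}^j(h,a,x).
\label{eq:flow}
\end{equation}
Start from $D_0^j=v_0^j$. Given the values at $h$, take $j=J,\ldots,1$ in turn, and on the successors of $h$ set
\[
D_{t+1}^j=(1-\theta)D_{t+1}^{j+1}+\theta v_{t+1}^j.
\]
At $\theta=0$ the right side of \eqref{eq:flow} is $D_t^{j+1}(h)\le D_t^j(h)$. At $\theta=1$ it is at least $v_t^j(h)\ge D_t^j(h)$. So some $\theta\in[0,1]$ gives equality. The required inequalities persist because $D_{t+1}^{j+1}\le v_{t+1}^j$.

Put $m_t^j=D_t^j-D_t^{j+1}$, so that $m_t^j\ge0$ and $\sum_jm_t^j\le1$. Let $S_t^j$ be the sum of $m_t^j$ over the panel at time $t$. From each panel, couple the new covariates by Lemma \ref{lem:round}, using the functions $m_{t+1}^j(h,a,\cdot)$. By \eqref{eq:flow}, each $S^j$ is a martingale with mean $\mu=V_j-V_{j+1}$. Since $S_0^j\le1$, the lemma gives $\E\{(S_T^j)^3\}\le(1+\ell^2T)\mu$. H\"older's inequality gives
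\[
\mu^3\le\E\{(S_T^j)^3\}\,\Prb(S_T^j>0)^2,
\]
and hence $\Prb(S_T^j>0)\ge\mu/\sqrt{1+\ell^2T}$. Because $m_T^j\le\mathbb I_{E_j}$, on this event some history in the final panel lies in $E_j$.

\emph{Step 2: a finite approximation.} Return to the given trial law and fix $\gamma>0$. Let $c_T(h)$ record which of the $E_j$ contain $h$. Given a finitely valued $c_{t+1}$, partition the histories at time $t$ into finitely many measurable cells, with labels $c_t(h)$, as follows. For every $a$, the law of $c_{t+1}(h,a,X)$ under $P_t(\cdot\mid h,a)$ must lie within total variation distance $\gamma$ of a law $\tilde P_t(\cdot\mid c_t(h),a)$ that depends on $h$ only through its cell. This is possible by compactness of the probability simplex.

The law of $c_0(X_0)$ and the kernels $\tilde P_t$ define a finite trial. The maximal difference $e_t$ between the two versions of $v_t^j$ satisfies $e_T=0$ and $e_t\le|\cA_t|(e_{t+1}+\gamma)$. So the values of $V_j$ in the finite trial converge to the original values as $\gamma\to0$. Let $\Pi_t$ be the panel process from Step 1 for the finite trial, with transition probabilities $k_t(\pi'\mid\pi)$. Generate it as $\Pi_0=c_0(X_0)$ and $\Pi_{t+1}=F_t(\Pi_t,\zeta_{t+1})$, with independent uniforms $\zeta_t$.

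\emph{Step 3: storing the panel in the covariates.} We hide information in an atomless variable, as \citet{bps} do for couplings of two processes. We may assume that the last kernel is also atomless, by appending a uniform to $X_T$ and discarding it afterward.

We define a decoder $\hat\pi_t(h)$ whose value is either a panel or a failure symbol $\dagger$. Whenever it is a panel, that panel's current label for the treatment sequence of $h$ will be $c_t(h)$. Set $\hat\pi_0=c_0$.

Suppose $\hat\pi_t(h)=\pi\ne\dagger$ and fix $a$. Let $r(c)$ be the $P_t(\cdot\mid h,a)$-probability of $\{x:c_{t+1}(h,a,x)=c\}$, and let $\tilde r(c)=\tilde P_t(c\mid c_t(h),a)$. Where $\tilde r(c)>0$, put $\alpha(c)=\min\{1,r(c)/\tilde r(c)\}$. For each possible next panel $\pi'$, let $c$ be its label for the treatment sequence of $(h,a)$, and choose
\[
B_{\pi'}\subseteq\{x:c_{t+1}(h,a,x)=c\},\qquad P_t(B_{\pi'}\mid h,a)=\alpha(c)\,k_t(\pi'\mid\pi).
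\]
The total mass requested for label $c$ is $\min\{r(c),\tilde r(c)\}$. As there are no atoms, the sets can be taken disjoint. They can also be taken jointly measurable in $(h,x)$, by identifying the covariate space with a Borel subset of the line and cutting at conditional quantiles. The remaining set $B_\dagger$ has probability at most $\gamma$. Let $\hat\pi_{t+1}(h,a,x)$ be the index of the set containing $x$.

The error $\epsilon_{t+1}$ consists of $\zeta_{t+1}$ and two further independent uniforms. The function $f_t(h,a,\cdot)$ computes $\pi'=F_t(\pi,\zeta_{t+1})$ and accepts it with probability $\alpha(c)$. It then draws from $P_t(\cdot\mid h,a)$, conditioned on $B_{\pi'}$ after acceptance and on $B_\dagger$ after rejection. The resulting law is exactly $P_t(\cdot\mid h,a)$. If $\hat\pi_t(h)=\dagger$, it draws from $P_t(\cdot\mid h,a)$ directly and the decoder stays at $\dagger$.

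This is an IE model for the original trial law. Along each treatment sequence, the decoder equals $\Pi_t$ until a rejection occurs. Except with probability at most $\gamma T\prod_t|\cA_t|$, there is no rejection on any sequence, and all the labels $c_T\{H_T(\bar a)\}$ agree with $\Pi_T$. Taking $\gamma$ small proves \eqref{eq:prop}.
\end{proof}

Theorem \ref{thm:main}(b) is the case $J=1$, with $\eta\to0$.

For Theorem \ref{thm:cdf}(b), call the value of $V^+$ for an event its ceiling. The recursion \eqref{eq:rec} commutes with bounded pointwise limits of the outcome, so $x\mapsto V_x^+$ is right continuous. For each integer $i\ge1$ with $i\eta<V_0^+$, let $x_i=\sup\{x:V_x^+>i\eta\}$. Letting $x\uparrow x_i$ shows that $\{Y\ge x_i\}$ has ceiling at least $i\eta$. By right continuity, $V_x^+>i\eta$ implies $x<x_i$. So whenever $V_x^+>\eta$, the event $\{Y>x\}$ contains an event from this finite list with ceiling at least $V_x^+-\eta$.

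Go through the list from the smallest event to the largest. Keep the first, and keep each later one whose ceiling is at least twice that of the last one kept. Every listed event contains a kept event with at least half its ceiling, and the kept events satisfy $V_j-V_{j+1}\ge V_j/2$. Applying Proposition \ref{prop} to them gives
\[
\Prb(M>x)\ge\frac{V_x^+-\eta}{4\sqrt{1+4T}}-\eta\qquad\text{for all }x,
\]
the inequality being trivial when $V_x^+\le\eta$. Since $4\sqrt{1+4T}\le9\sqrt T$ and $\eta$ is arbitrary, the theorem follows. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:main}(c)}

Use the trial from the numerical illustration. Let $X_t$ consist of an indicator that failure has not occurred and an independent uniform. Any times left after the last cycle are \emph{idle}, meaning that treatment $0$ is harmless and treatment $1$ causes failure. By backward induction, $v_t^+=1$ after a dose has worked in the current cycle, and $v_t^+=i/n$ when no dose has been given and $i$ days remain. Hence $V^+=1$.

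In a Wright--Fisher population, each of $n$ individuals independently picks a uniform parent from the preceding generation. Let $w_g(i)$ be the probability that a given set of $i$ founders has a descendant after $g$ generations. Then $w_g(i)=\E\,w_{g-1}\{\mathrm{Bin}(n,i/n)\}$. Put $w_g(i)=1$ for $i>n$. The increment $w_g(i+1)-w_g(i)$ is the probability that founder $i+1$ has a descendant and founders $1,\ldots,i$ do not. By symmetry this is nonincreasing in $i$, so $w_g$ is concave on the nonnegative integers.

Fix any IE model, and suppose $N\le n$ treatment sequences are free of failure at the start of a cycle. Let $\xi_j$ be the number of them for which a dose on day $j$ would work. Given all earlier errors, $\xi_j$ is a nonnegative integer with mean $N/n$. Any concave $\psi$ satisfies
\[
\psi(\xi_j)\le\psi(0)+\xi_j\{\psi(1)-\psi(0)\}.
\]
So replacing $\xi_n,\ldots,\xi_1$ in turn by independent Bernoulli$(N/n)$ variables cannot decrease the mean of $w_{g-1}(\sum_j\xi_j)$. That mean is therefore at most $w_g(N)$, which is also trivially true when $N>n$. Induction over cycles gives $U^+\le w_G(1)$.

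Equality is attained as follows. Let each day's error include a uniform draw from $\{1,\ldots,n\}$. Let a dose work exactly when this draw equals the day of the previous cycle's dose, taken to be day $1$ in the first cycle. The surviving sequences then evolve as the descendants of one founder.

Finally, $w_G(1)=\E(K_G)/n$, where $K_g$ is the number of ancestors of the whole population $g$ generations back. Bonferroni's inequality and $K_g\le n$ give
\[
\E(K_{g+1}\mid K_g=K)=n\{1-(1-1/n)^K\}\le K-\frac1n\binom K2+\frac1{n^2}\binom K3\le K-\frac{(K-1)^2}{3n}.
\]
By Jensen's inequality, $b_g=\E(K_g)-1$ satisfies $b_{g+1}\le b_g-b_g^2/(3n)$, and so $b_G\le3n/G$. Therefore $U^+\le1/n+3/G$. Take $n=G=\lfloor\sqrt T\rfloor$. \qed

\subsection*{Appendix D: Proof of Theorem \ref{thm:main}(d)}

Fix $p=48$ and $\delta=1/(150p)$. We use the tree codes of \citet{schulman}, and include the standard random linear construction for completeness.

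\begin{lemma}\label{lem:code}
There are an integer $n$ and a map $c$ from nonempty binary strings to $\{1,\ldots,n\}$ with the following property. If two strings of equal length first differ in the $j$th position from the end, then among their $j$ longest pairs of corresponding prefixes, at most $\delta j$ have equal labels.
\end{lemma}

\begin{proof}
Take $n=2^r$ with $n^\delta\ge8$. Let $g_0,g_1,\ldots$ be independent and uniform on $\mathbb F_2^r$, and set $c(x_1\cdots x_m)=\sum_sx_sg_{m-s}$. The $j$ label differences depend only on the last $j$ bits of the difference of the strings, for which there are $2^{j-1}$ possibilities. The $i$th label difference is $g_{i-1}$ plus a combination of $g_0,\ldots,g_{i-2}$, so the differences are independent and uniform. The property thus fails with probability at most $\sum_{j\ge1}2^{j-1}2^jn^{-\delta j}\le1/2$.
\end{proof}

\paragraph{The trial law}
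By enlarging $C$, we may assume that $T$ is large. Let $L=2^k$ be the largest power of two with $nL\le T$, and put
\[
W=10k,\qquad B=\lfloor L/(40k)\rfloor.
\]
The only covariate is the indicator that failure has not occurred, with $X_0=1$ and $Y=X_T$.

Group the times into \emph{generations} of $n$ consecutive \emph{slots}. The treatment in the first slot of a generation is a free binary choice. In the other slots, treatment $1$ causes failure. In exactly one slot of each generation, determined by the choices so far, the patient fails with probability $1/2$. There is no other risk. Thus $v_t^+=1/2+1/2=1$ at the start of each generation if failure has not occurred, and $V^+=1$.

It remains to specify the risky slots. There are blocks numbered $0,\ldots,2B$, each with two phases.
\begin{itemize}
\item The \emph{naming phase} has $5k$ generations, each with risky slot $1$. Let $z$ be the string of all choices made before the block, and read the $5k$ new choices as an element $u$ of the field with $L^5$ elements. The sequence receives the \emph{name} $(u,\sum_iz_iu^{i-1})$, written as $W$ bits.
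\item The \emph{coded phase} has $W$ generations. The risky slot is $c$ applied to the name followed by the choices in this phase, up to and including the current one.
\end{itemize}
For large $k$ this uses at most $L$ generations. The remaining times are idle.

Fix any IE model. Call a string of choices a \emph{node}. Exactly one history without failure leads to the risky slot of a node $x$. Evaluating the structural equation at that history defines a fair sign $\sigma_x$, equal to $1$ for survival and $-1$ for failure. \emph{It is a function of the error in that slot alone.} This is where the lack of other covariates matters. Signs in the same slot may be dependent in any way.

A node is \emph{alive} if its sign and those of its ancestors are all $1$. The number of alive nodes is a martingale over generations, with mean one.

\paragraph{Step 1: alive nodes have distinct names}
Abandon the process if more than $L$ nodes are alive at the end of a phase, or if two alive nodes share a name at the end of a naming phase. The first event has probability at most $1/L$, by the maximal inequality.

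For the second, suppose that at most $L$ nodes are alive at the start of a block. Their polynomials are distinct and have degree less than $L$. So there are at most $L^3$ pairs $(z,u)$, with $z$ alive, for which the polynomial of $z$ agrees at $u$ with that of another alive node. Each pair survives the naming phase with probability $L^{-5}$. Summing over at most $L$ blocks gives probability at most $1/L$.

Let $S_g$ be the number of alive nodes after the naming phase of block $g$, set to zero if the process has been abandoned by then. We have shown that
\begin{equation}
\Prb(M=1)\le2/L+\Prb(S_{2B}>0).
\label{eq:abandon}
\end{equation}

In Steps 2--4, condition on the errors before the coded phase of block $g$, and suppose $S=S_g\ge1$. There are $S\le L$ alive nodes, which we call \emph{roots}, and their names are distinct. Let $S'$ be the number of alive nodes at the end of the phase. We will prove
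\begin{equation}
\E\sqrt{S'}\le\sqrt S-\kappa,\qquad\kappa=\frac{W}{768\sqrt L}.
\label{eq:drift}
\end{equation}

\paragraph{Step 2: fluctuations that cannot be cancelled}
Let $N_t$ be the set of $S2^t$ nodes lying $t$ generations below the roots. For $x\in N_t$ and $I\subseteq\{1,\ldots,t\}$, let $\sigma_{x,I}$ be the product of the signs in the generations $I$ along the path to $x$. Write each survival indicator as a product of factors $(1+\sigma)/2$, expand, and group terms by $\max I$. This gives
\begin{equation}
\Delta:=S'-S=\sum_{t=1}^W2^{-t}\sum_{x\in N_t}\ \sum_{I:\max I=t}\sigma_{x,I}.
\label{eq:expand}
\end{equation}

Let $\cI_t$ consist of the sets $I\subseteq\{1,\ldots,t\}$ that contain at least $j/4$ of the last $j$ indices, for every $1\le j\le t$. Such sets contain $t$. Also $|\cI_t|\ge2^t/3$. To see this, read a uniformly random $I$ backward and let a walk $R$ start at zero, adding $3$ for each member and subtracting $1$ for each nonmember. Then $(2/3)^R$ is a supermartingale, so the walk reaches $-1$ with probability at most $2/3$. Define
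\[
Z_t=2^{-t}\sum_{x\in N_t}\sum_{I\in\cI_t}\sigma_{x,I},\qquad Z=\sum_{W/2<t\le W}Z_t.
\]

Say that two paths \emph{collide} in a generation if they occupy different nodes with the same risky slot. Names are distinct, so for $t>W/2$ Lemma \ref{lem:code} shows that any two paths to $N_t$ collide at most $\delta(W+t)\le3\delta t$ times.

Every term $\sigma_{x,I}$ of $Z$ is orthogonal to every other term $\sigma_{x',I'}$ of \eqref{eq:expand}. There are three cases.
\begin{itemize}
\item If $I\ne I'$, some generation contributes exactly one sign to their product.
\item If $I=I'$ and the roots differ, the paths collide at most $3\delta t<t/4\le|I|$ times.
\item If $I=I'$ and the roots agree, suppose the paths differ in the last $j$ generations. They collide at most $\delta j<j/4$ times, whereas $I$ contains at least $j/4$ of these generations.
\end{itemize}
In each case some sign in the product uses an error that no other factor uses, so the product has mean zero. Consequently
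\begin{equation}
\nu:=\E(\Delta Z)=\E(Z^2)=\sum_{W/2<t\le W}4^{-t}S2^t|\cI_t|\ge\frac{WS}{6}.
\label{eq:nu}
\end{equation}

\paragraph{Step 3: these fluctuations do not come from rare events}
Fix $t>W/2$ and expand $\E(Z_t^p)$ over $x_1,\ldots,x_p\in N_t$ and $I_1,\ldots,I_p\in\cI_t$. Suppose some $x_i$ shares its root with none of the others. It collides with them at most $3\delta tp<t/4$ times in total. So $\sigma_{x_i,I_i}$ contains a sign whose error is used nowhere else, and the term vanishes. At most $p^pS^{p/2}$ assignments of roots remain.

Fix $x_1,\ldots,x_p$, and let $F$ be the set of nodes on their paths, excluding roots. Bound their contribution by
\[
2^{-tp}\sum_{I_1,\ldots,I_p\subseteq\{1,\ldots,t\}}\Big|\E\prod_i\sigma_{x_i,I_i}\Big|.
\]
By independence of the errors, this expression factors over the slots of all generations. If $m\ge1$ paths use a slot, its factor is an average of $2^m$ absolute moments and is at most $1$. If those paths all occupy the same node, the factor is exactly $1/2$. At most $3\delta Wp^2$ nodes of $F$ are involved in collisions. Hence the contribution is at most $2^{-|F|+3\delta Wp^2}$.

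For fixed roots, the sum of $2^{-|F|}$ over $x_1,\ldots,x_p$ is at most $\{p(t+1)\}^p$. Indeed, add the paths one at a time. A new path leaves the union of its root and the earlier paths at one of at most $p(t+1)$ nodes. From a node at depth $s$ it has at most $2^{t-s}$ continuations, each adding $t-s$ nodes to $F$.

Combining these bounds gives $\|Z_t\|_p\le p^2(W+1)2^{3\delta Wp}\sqrt S$. Now $2^{3\delta Wp}=L^{1/5}$ and $W=10\log_2L$, so for large $k$,
\begin{equation}
\|Z\|_p\le L^{1/4}\sqrt S.
\label{eq:pnorm}
\end{equation}

\paragraph{Step 4: proof of \eqref{eq:drift}}
Put $\tau=\sqrt{LS}$, so that $S\le\tau\le L$, and let $\bar Z=Z\,\mathbb I\{|Z|\le\tau\}$. By \eqref{eq:pnorm},
\[
\E|Z-\bar Z|\le\E(Z^p)/\tau^{p-1}\le\tau L^{-12}\le L^{-11}.
\]
Also $|\Delta|\le S2^W=SL^{10}$. Thus \eqref{eq:nu} gives $\E(\Delta\bar Z)\ge\nu-S/L\ge\nu/2$.

Let $Q=\sqrt{S'}-\sqrt S$ and $d=\E(Q^2)$. Since $\Delta=Q^2+2\sqrt S\,Q$, the Cauchy--Schwarz inequality yields
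\[
\nu/2\le\tau d+2\sqrt{Sd\nu}.
\]
One of the terms on the right is at least $\nu/4$. In either case $d\ge\nu/(64\tau)$. Because $\E(S')=S$,
\[
\sqrt S-\E\sqrt{S'}=\frac{d}{2\sqrt S}\ge\frac{\nu}{128\,S\sqrt L}\ge\kappa.
\]

\paragraph{Step 5: extinction}
Remove the conditioning, and let $a_g=\E\sqrt{S_g}$ and $u_g=\Prb(S_g>0)$. By Jensen's inequality, a naming phase cannot increase the expected square root of the count, and neither can abandonment. Since $\E(S_g)\le1$, we also have $a_g^2\le u_g$. So \eqref{eq:drift} gives
\[
a_g-a_{g+1}\ge\kappa u_g\ge\kappa a_g^2.
\]
The outer inequality implies $1/a_{g+1}\ge1/a_g+\kappa$ as long as $a_{g+1}>0$, and hence $a_B\le1/(\kappa B)$. The $u_g$ are nonincreasing, so summing the first inequality over $B\le g<2B$ gives $\kappa Bu_{2B}\le a_B$. Therefore $u_{2B}\le(\kappa B)^{-2}$.

For large $k$ we have $B\ge L/(50k)$, so $\kappa B\ge\sqrt L/3840$. By \eqref{eq:abandon} and $L>T/(2n)$,
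\[
\Prb(M=1)\le\frac{2+3840^2}{L}\le\frac{2n(2+3840^2)}{T}.
\]
The IE model was arbitrary and $n$ is an absolute constant, so $U^+\le C/T$. \qed

\end{document}
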